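# Zeros of the Blur and the Complexity of Poissonian Image Restoration via $L_1/L_2$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of globally minimizing the Poissonian restoration model that combines $L_1/L_2$ on the gradient, a Kullback–Leibler data term, and a box constraint. The blurring kernel is fixed. The counts, the weight, and the box form the input and are written in unary. Our main result concerns separable kernels whose one-dimensional transfer function has zeros, all simple and not corresponding to the full set of roots of an equation $z^d=-1$. For every such kernel, approximating the minimum within any constant factor is NP-hard. This covers the $9\times9$ Gaussian kernel with which the model was introduced and all square moving averages of width at least three. If the transfer function has no zeros, we give a polynomial-time approximation scheme for inputs of bounded dynamic range. For generic symmetric separable kernels, the two results form a dichotomy. For denoising, the scheme needs no range restriction, and it cannot be made fully polynomial unless P = NP.

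**Keywords** Image restoration · $L_1/L_2$ minimization · Poisson noise · Hardness of approximation · Approximation scheme

**Mathematics Subject Classification** 68Q17 · 68W25 · 90C26 · 94A08

## 1 Introduction

Images in astronomy and microscopy are formed by counting photons. The counts are blurred by the optics and follow a Poisson law, so the natural measure of misfit is the Kullback–Leibler (KL) divergence. Combining it with total variation (TV) [1, 2] gives a convex problem, which can be solved globally but tends to lose contrast.

The ratio of the $L_1$ and $L_2$ norms of the gradient is a scale-invariant alternative to TV [3–5]. Chowdhury, Wang, and Lou [6] coupled it with the KL divergence and a box constraint and obtained strong experimental results. Under suitable assumptions, they proved that a subsequence of their ADMM iterates converges to a stationary point. Stationarity says little about the objective value. Indeed, Wang et al. [5] observed for a related model that computed solutions often have a larger objective than the ground truth. This raises the question of how close to the global minimum an efficient algorithm can be guaranteed to come.

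The closest earlier result is due to Tao, Zhang, and Zhao [7], who proved that exact $L_1/L_2$ minimization for sparse vectors is strongly NP-hard. Hardness is also known for $L_1-L_2$ [8] and truncated quadratic penalties [9], and hardness of approximation for separable concave penalties [10]. These reductions store the hard instance in the measurement matrix. In deblurring, the matrix is determined by one small kernel, so they do not apply. On the positive side, graph cuts give approximation guarantees for metric pairwise energies [11], and certain planar labeling problems have approximation schemes [12, 13]. Those methods treat sums of local terms, whereas the ratio couples all pixels.

We show that the answer is governed by the zeros of the transfer function.

1. For a fixed separable kernel with zeros that satisfy the nondegeneracy assumption (A3), every constant-factor approximation is NP-hard (Theorem 2). The Gaussian kernel of [6] is of this type.
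2. For a fixed kernel without zeros, inputs of bounded dynamic range can be solved within a factor $1+\varepsilon$ in polynomial time (Theorem 1).
3. For denoising, the scheme needs no range restriction and loses nothing on the data term. Its running time cannot be made polynomial in $1/\varepsilon$ unless P = NP (Theorem 3).

To our knowledge, these are the first approximability results for the model. The idea behind the first is that each row and column can carry a wave that the blur almost erases. A saturated pixel at a crossing imposes an inequality between two waves, and so the data alone can encode a linear program.

Several tools are borrowed. Row and column decompositions are familiar from tomography with rectangular windows [14]. The passage from two-prover games to quadratic optimization follows [15], and fixing the $L_1$ norm by simplex constraints appears in [7]. The approximation scheme uses Arora's shifted quadtree [16], Baker's shifting argument [17], and a standard covering argument for functions of bounded variation [18].

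The paper is organized as follows. Section 2 fixes the notation, and Sect. 3 describes the approximation scheme. Section 4 proves the three theorems, Sect. 5 applies them to standard kernels, and Sect. 6 concludes.

## 2 Preliminaries

An image is a vector $\mathbf u$ indexed by the periodic grid $\mathbb Z_n^2$, where $n\ge3$ and $N=n^2$. The gradient $D\mathbf u$ lists the differences across the $2N$ horizontal and vertical edges.

The operator $A$ is periodic convolution with a fixed nonnegative kernel of sum one, supported in $[-b,b]^2$. We assume that the weights can be computed to any number of digits in polynomial time, as is true of rational and Gaussian weights. Given nonnegative integer counts $\mathbf f$, let

$$
R(\mathbf u)=\frac{\|D\mathbf u\|_1}{\|D\mathbf u\|_2},\qquad F(\mathbf u)=\sum_i\psi_i\big((A\mathbf u)_i\big),\qquad \psi_i(t)=t-f_i+f_i\ln\frac{f_i}{t},
$$

with $\psi_i(t)=t$ if $f_i=0$. The model of [6], with the data term written as the KL divergence, is

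$$
E^*=\inf\big\{E(\mathbf u):=R(\mathbf u)+\beta F(\mathbf u)\ :\ \mathbf u\in[t_1,t_2]^N\text{ nonconstant}\big\}.\tag{1}
$$

Here $\beta>0$ and $0\le t_1<t_2$, and we set $\Delta=t_2-t_1$. The ratio satisfies $1\le R\le\sqrt{2N}$ and is invariant under increasing affine changes of the gray scale. We often use the elementary bounds

$$
\psi_i'\le1,\qquad \frac{(t-f_i)^2}{2\max\{t,f_i\}}\le\psi_i(t)\le\frac{(t-f_i)^2}{t}.\tag{2}
$$

The input consists of $\mathbf f$ and the rationals $\beta,t_1,t_2$. Its size $s$ is its length when all counts, numerators, and denominators are written in unary. In particular, our hardness results hold in the strong sense. A polynomial-time approximation scheme (PTAS) finds an image with $E\le(1+\varepsilon)E^*$ in time polynomial in $s$ for each fixed $\varepsilon>0$.

The letters $c,C$ denote positive constants that depend only on the kernel and on the fixed range parameters $r,\tau$ introduced below.

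## 3 Proposed Method

We describe the scheme under the following assumptions.

- **(A1)** The transfer function of the kernel has no zeros on $(\mathbb R/2\pi\mathbb Z)^2$. Hence $\|A^{-1}\|_2\le C$ for all $n$.
- **(A2)** For a fixed $r$, we have $t_2\ge1$ and $\max\{t_2,\|\mathbf f\|_\infty\}\le r\,m_0$, where $m_0=\max\{t_1,1\}$.

Assumption (A2) allows $t_1=0$ when the peak and the counts are bounded. It is not needed when $A=I$.

**Gray levels and cells.** Fix a small $\varepsilon>0$. For an integer $L$ supplied by Lemma 1, let $K=L^2N$, $\delta=\Delta/K$, and $\mathcal G=\{t_1+j\delta:0\le j\le K\}$.

Given a shift $a\in\mathbb Z_n^2$, the *cells* of level $j$ are the nonempty products of two intervals $[\lfloor in/2^j\rfloor,\lfloor(i+1)n/2^j\rfloor)$, translated by $a$. They form a tree whose last level $j_1=\lceil\log_2n\rceil$ consists of single pixels. Let $k=\lceil1/\varepsilon\rceil$, and let $j_0$ be the largest $j\ge0$ with $n/2^j\ge k$, or zero if there is none. Cells of level less than $j_0$ are *large*. The others are *small* and have sides at most $2k$.

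The *frame* $\partial X$ of a cell $X$ consists of its pixels within $L_\infty$ distance $B=2b+1$ of its complement. Let $\Sigma$ be the union of the frames of level $j_0$. For a uniformly random shift,

$$
\Pr(x\in\Sigma)\le4B\varepsilon\quad\text{for every pixel }x.\tag{3}
$$

An edge, a row of $A$, or a term of an energy is *cut* if its support is not contained in one cell of level $j_0$. Cut edges and cut rows are supported in $\Sigma$. Let $Q(\mathbf z)$ be the sum of squared differences over the edges with both ends outside $\Sigma$.

**A surrogate energy.** Let $\bar{\mathbf u}=A^{-1}\mathbf f$. Choose a set $\mathcal B$ containing all pixels with $\bar u_x\ge1$ and none with $\bar u_x<3/4$. Given a guess $\rho>0$ for the denominator of $R$, put $\vartheta=\min\{1,\beta\rho\}$. For $\mathbf z\in\mathcal G^N$, define $z'_x=\max\{z_x,\vartheta/2\}$ on $\Sigma\cap\mathcal B$ and $z'_x=z_x$ elsewhere. When $A=I$, we simply take $\mathbf z'=\mathbf z$.

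Let $c_0$ be half the smallest positive kernel weight. Every cut row with $f_i\ge1$ satisfies

$$
(A\mathbf z')_i\ge c_0\vartheta m_0.\tag{4}
$$

This is clear if $t_1\ge1$. Otherwise it holds because $(A\bar{\mathbf u})_i\ge1$ forces the support of the row to meet $\mathcal B$. Define

$$
\Psi_i(\mathbf z)=\begin{cases}\dfrac1{c_0m_0}\sum_xA_{ix}(z'_x-\bar u_x)^2&\text{if row $i$ is cut, }f_i\ge1,\ \vartheta=1,\\ \psi_i((A\mathbf z')_i)&\text{otherwise,}\end{cases}
$$

and $H(\mathbf z)=\|D\mathbf z'\|_1/\rho+\beta\sum_i\Psi_i(\mathbf z)$. By (2), (4), and Jensen's inequality, $\Psi_i(\mathbf z)\ge\psi_i((A\mathbf z')_i)$. Since $\|D\mathbf z'\|_2^2\ge Q(\mathbf z)$, we obtain

$$
E(\mathbf z')\le H(\mathbf z)\quad\text{whenever }Q(\mathbf z)=\rho^2.\tag{5}
$$

We regard $H$ as a sum of edge terms and row terms, splitting the quadratic rows and the rows with $f_i=0$ into single-pixel terms. A cut edge term is $(1/\rho)$-Lipschitz in the $L_1$ norm. Cut row terms remain only if $\vartheta=\beta\rho<1$. By (4), their Lipschitz constants are at most $\beta(1+r/(c_0\vartheta))\le C/\rho$. Thus the Lipschitz constants of the cut terms involving any one pixel sum to at most $\Lambda:=C/\rho$.

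**Profiles and dynamic programming.** A *profile* of a small cell is any map $\partial X\to\mathcal G$. For a large cell, split the frame into at most $4B$ horizontal or vertical segments, in the same way for every shift. Let $M=\lceil j_1/\varepsilon\rceil$, and divide each segment of length $\ell$ into at most $M$ consecutive parts of length at most $\lceil\ell/M\rceil$. On each segment, a profile is constant on the parts, with values $t_1+\delta\nu y_i\in\mathcal G$, where $\nu$ and the $y_i$ are integers satisfying

$$
1\le\nu\le nK,\qquad\sum_i|y_{i+1}-y_i|\le3M.
$$

There are at most $nK(K+1)2^M\binom{4M}{M}\le nK(K+1)32^M$ choices per segment.

A choice of profiles $p_X$ for all cells determines an image $\mathbf z$ at the last level. Its *cost* has two parts.

- Each term of $H$ is assigned to the deepest cell containing its support. It is evaluated on that cell's profile at the last level, and otherwise on the profiles of the children, whose frames contain the support.
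- For each child $X'$ of $X$ and each $x\in\partial X\cap X'$, we pay $\Lambda|p_X(x)-p_{X'}(x)|$ if $X$ is large. If $X$ is small, the two values must agree.

Uncut terms, and the summands of $Q$, are therefore evaluated exactly. For each cell, each profile, and each value of the integer $Q/\delta^2$ accumulated inside the cell, we tabulate the least cost of the subtree. Each table is computed from those of at most four children.

> **Algorithm 1:** Approximate global minimization of (1)
>
> 1. **Input:** $\mathbf f,\beta,t_1,t_2,\varepsilon$.
> 2. **For** every shift $a$ and every $\rho=\delta\sqrt q$ with $q\in\{1,\dots,2NK^2\}$:
>    fill the tables from the pixels to the root, and record a cheapest choice of profiles with $Q(\mathbf z)=\rho^2$, if one exists.
> 3. **Output:** the image $\hat{\mathbf u}=\mathbf z'$ of the cheapest recorded choice.

## 4 Complexity Analysis

### 4.1 Kernels Without Zeros

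**Lemma 1** (discretization) *Let $L$ be a sufficiently large polynomial in $s/\varepsilon$. For each nonconstant $\mathbf u$ in the box, there is a nonconstant $\tilde{\mathbf u}\in\mathcal G^N$ with $R(\tilde{\mathbf u})\le(1+\varepsilon)R(\mathbf u)$ and $\beta F(\tilde{\mathbf u})\le\beta F(\mathbf u)+\varepsilon$.*

**Proof** Let $\sigma=\Delta/L$ with $L\ge4$. If $\max\mathbf u-\min\mathbf u<\sigma$, stretch $\mathbf u$ affinely until this difference equals $\sigma$. We keep the minimum fixed if the box permits. Otherwise we keep the maximum fixed, and all values stay at least $t_2-2\sigma\ge\max\{t_1,t_2/2\}$. The ratio is unchanged, and $F$ increases by at most $N\sigma(1+2\|\mathbf f\|_\infty/t_2)$.

Now round upward to $\mathcal G$. By (2), this adds at most $N\delta$ to $F$. Each entry of the gradient changes by at most $\delta=\sigma/(LN)$. Any two pixels are joined by at most $n$ edges, so before rounding the two gradient norms are at least $\sigma$ and $\sigma/\sqrt n$. Their relative changes are at most $2/L$. ∎

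For $\mathbf u\in\mathcal G^N$, let $e(\mathbf u)$ be the sum, over large cells $X$, of the $L_1$ distance from $\mathbf u|_{\partial X}$ to the nearest profile.

**Lemma 2** (profile error) *The mean of $e(\mathbf u)$ over all shifts is at most $32B\varepsilon\|D\mathbf u\|_1$.*

**Proof** Consider a segment of length $\ell$ along which $\mathbf u$ has variation $\delta V$. Replacing $\mathbf u$ on each part by its first value causes an error of at most $\delta\ell V/M$. Next round down to $t_1+\delta\nu\mathbb Z$, where $\nu=\max\{1,\lfloor V/M\rfloor\}$. This causes an error of at most $\delta\ell(\nu-1)\le\delta\ell V/M$. The result is admissible because $\sum|y_{i+1}-y_i|\le V/\nu+M\le3M$.

The mean of $\delta V$ is at most $\ell\|D\mathbf u\|_1/N$. A level $j<j_0$ has at most $4B\cdot4^j$ segments, each with $\ell\le2n/2^j$. It therefore contributes at most $32B\|D\mathbf u\|_1/M$. There are at most $j_1\le\varepsilon M$ such levels. ∎

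**Lemma 3** (cost comparison) *Every choice of profiles costs at least $H(\mathbf z)$. Conversely, every $\mathbf u\in\mathcal G^N$ is determined by a choice of cost at most $H(\mathbf u)+3\Lambda e(\mathbf u)$.*

**Proof** A pixel $x\in\partial X$ lies in the frame of every descendant of $X$ that contains it. Hence $|p_X(x)-z_x|$ is at most the sum of all parent–child discrepancies at $x$. By the definition of $\Lambda$, the payments for these discrepancies cover the errors in all cut terms. This proves the first claim.

For the second, use the restriction of $\mathbf u$ on small cells and a nearest profile on large cells. The cut terms change by at most $\Lambda e(\mathbf u)$, and the payments total at most $2\Lambda e(\mathbf u)$. ∎

**Theorem 1** *Let $0<\varepsilon<1$. Under (A1) and (A2), an image with $E(\hat{\mathbf u})\le(1+\varepsilon)E^*$ can be found deterministically in time $(s/\varepsilon)^{C/\varepsilon}$. If $A=I$, assumption (A2) is unnecessary, and*

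$$
E(\hat{\mathbf u})\le(1+\varepsilon)R(\mathbf u)+\beta F(\mathbf u)\quad\text{for every nonconstant }\mathbf u\in[t_1,t_2]^N.
$$

**Proof** By Lemma 1 and $R\ge1$, it suffices to compare with a nonconstant $\mathbf u\in\mathcal G^N$ of finite energy. From (A1), (A2), and (2),

$$
\|\mathbf u-\bar{\mathbf u}\|_2^2\le C\|A\mathbf u-\mathbf f\|_2^2\le Cm_0F(\mathbf u).
$$

Put $Y=m_0^{-1}\sum_{x\in\Sigma}(u_x-\bar u_x)^2$. By (3), Lemma 2, and Markov's inequality, some shift satisfies all three bounds

$$
Y\le C\varepsilon F(\mathbf u),\qquad e(\mathbf u)\le C\varepsilon\|D\mathbf u\|_1,\qquad Q(\mathbf u)\ge(1-C\varepsilon)\|D\mathbf u\|_2^2.
$$

Take this shift and $\rho^2=Q(\mathbf u)$.

If $u'_x\ne u_x$, then $m_0=1$, $u_x<u'_x\le1/2$, and $\bar u_x\ge3/4$. Consequently $\|\mathbf u'-\mathbf u\|_1\le8\vartheta Y$ and $|u'_x-\bar u_x|\le|u_x-\bar u_x|$. The columns of $A$ sum to one and $\psi_i'\le1$, so $\sum_i\Psi_i(\mathbf u)\le F(\mathbf u)+CY$. Since $\vartheta/\rho\le\beta$, it follows that

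$$
H(\mathbf u)\le\|D\mathbf u\|_1/\rho+\beta F(\mathbf u)+C\beta Y.
$$

Lemma 3 and (5) now give

$$
E(\hat{\mathbf u})\le(1+C\varepsilon)R(\mathbf u)+\beta F(\mathbf u)+C\beta Y\le(1+C\varepsilon)E(\mathbf u).
$$

If $A=I$, no row is cut and $\mathbf u'=\mathbf u$, so neither $Y$ nor (A2) enters.

Each cell has at most $(s/\varepsilon)^{C/\varepsilon}$ profiles, which gives the running time. Evaluating the terms to polynomially many digits adds at most $\varepsilon\le\varepsilon R(\mathbf u)$. Rescaling $\varepsilon$ completes the proof. ∎

### 4.2 Kernels With Zeros

We now replace (A1) by the following assumption. The auxiliary symbols of Sect. 3 are no longer in use.

- **(A3)** The kernel is $h\otimes h$, where $h\ge0$ has sum one. The function $g(\theta)=\sum_jh_je^{\mathrm ij\theta}$ has $d\ge1$ zeros $\theta_1,\dots,\theta_d$ in $\mathbb R/2\pi\mathbb Z$, all simple, and $\prod_j(z-e^{\mathrm i\theta_j})\ne z^d+1$.

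This product is a real polynomial with constant term $\pm1$, and it does not vanish at $z=1$. Under (A3), it therefore has a nonzero coefficient of some degree $d'$ with $0<d'<d$.

We reduce from label cover. An instance is a bipartite graph whose right vertices have equal positive degree, together with a finite alphabet and a map $\pi_{oo'}$ on the alphabet for each edge $(o,o')$. A labeling satisfies the edge if $\pi_{oo'}$ sends the label of the left vertex $o$ to that of $o'$. We use the following consequence of the PCP and parallel repetition theorems [19–21]: *for every $\gamma>0$, there is an alphabet for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\gamma$ of the edges.*

A *system* consists of variables $\xi_i$, equations $\pm\xi_i\pm\xi_j\pm\xi_k=0$ with repetitions allowed, and bounds on individual variables with constants in $[0,1]$. Let $\omega_i$ be one plus the number of occurrences of $\xi_i$ in equations. A *$\delta_0$-solution* violates each condition by at most $\delta_0$.

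**Lemma 4** (gap for linear systems) *Fix $\gamma\in(0,1)$. Given a system with at least $m$ variables, where $m\ge1/\gamma$, and an inverse-polynomial tolerance $\delta_0$, it is NP-hard to distinguish the following cases.*

- *Yes: some exact solution with entries in $[0,1]$ has $\sum\omega_i\xi_i\le9m$ and $\sum\xi_i^2\ge m$.*
- *No: every $\delta_0$-solution has $\sum|\xi_i|\ge m/2$ and $\sum\omega_i\xi_i^2\le15\gamma m$.*

**Proof** Take a label cover instance with $m$ right vertices. Disjoint copies ensure $m\ge1/\gamma$. Attach a probability vector $\mu_o$ to every vertex, and require that $\pi_{oo'}$ push $\mu_o$ forward to $\mu_{o'}$ on each edge.

Multiply these linear conditions by $\eta=2^{-j}$. Using partial sums and two variables fixed at $0$ and $\eta$, they become a system of *small* variables, each bounded in $[0,\eta]$. To every entry of $\eta\mu_{o'}$ at a right vertex, attach a chain of $j$ doubling equations. The chain ends with the corresponding entry of $\mu_{o'}$, and its new variables have $\omega_i\le4$. Choose the least $j\ge1$ such that $\eta\sum_{\rm small}\omega_i\le1$.

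A satisfying labeling gives unit vectors $\mu_o$. Then $\sum\omega_i\xi_i\le1+8m$ and $\sum\xi_i^2\ge m$.

In the other case, consider a $\delta_0$-solution. Up to errors of polynomial size times $\delta_0$, the $\mu_o$ are probability vectors satisfying the push-forward conditions, and the chains have their intended values. Draw each label independently from a nearby probability vector. The edge $(o,o')$ is then satisfied with probability $\|\mu_{o'}\|_2^2$, up to such an error. For small enough $\delta_0$, regularity gives $\sum_{o'}\|\mu_{o'}\|_2^2\le2\gamma m$. Summing the geometric chains proves the bound on squares, and their last variables give $\sum|\xi_i|\ge m/2$. ∎

Next we construct the waves. Let $Z$ be a large integer. By Dirichlet's simultaneous approximation theorem and exhaustive search, we can find $p_1\le Z^{2d}$ such that every $p_1\theta_j/2\pi$ is within $2Z^{-2}$ of an integer. Set $p=p_0p_1$ and $n=pZ$, where $p_0$ is a large integer depending only on $h$. Rounding gives frequencies $\theta_j'\in(2\pi/p)\mathbb Z$, closed under negation, with

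$$
|\theta_j'-\theta_j|\le\frac{C}{nZ}.\tag{6}
$$

Let $\mathcal V$ be the space of real sequences in the span of the $e^{\mathrm i\theta_j'x}$. Its elements are $p$-periodic and satisfy

$$
\sum_{i=0}^dq_i\phi(i)=0,\qquad\text{where }\sum_iq_iz^i=\prod_j(z-e^{\mathrm i\theta'_j}).\tag{7}
$$

For large $Z$, we have $c\le|q_i|\le C$ for $i\in\mathcal I:=\{0,d',d\}$.

**Lemma 5** (waves) *For large $Z$, the values of $\phi\in\mathcal V$ at $d$ consecutive points can be prescribed arbitrarily, and their largest modulus is at least $c\|\phi\|_\infty$. The variation of $\phi$ over any $d+1$ consecutive points is also at least $c\|\phi\|_\infty$. Moreover, there is $\ell_0\ge d$, independent of $p_0$ and $Z$, such that $\phi\le\delta$ on $\ell_0$ consecutive points implies $\|\phi\|_\infty\le C\delta$ for $\delta\ge0$.*

**Proof** The nodes $e^{\mathrm i\theta_j'}$ stay separated from each other and from $1$. Their Vandermonde matrix thus has a bounded inverse, which proves the first assertion. Applying it to the differences of $\phi$ proves the second.

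By geometric summation, the sum of $\phi$ over any interval has modulus at most $C\|\phi\|_\infty$. On the given $\ell_0$ points,

$$
c\lfloor\ell_0/d\rfloor\|\phi\|_\infty\le\sum|\phi|=2\sum\phi_+-\sum\phi\le2\ell_0\delta+C\|\phi\|_\infty.
$$

A large $\ell_0$ gives the last assertion. ∎

**Lemma 6** (near-null images) *For large $Z$, every image can be written as*

$$
w(x,y)=\phi_y(x)+\chi_x(y)+e(x,y),\qquad\phi_y,\chi_x\in\mathcal V,
$$

*where $\phi_y=0$ for $0\le y<d$ and*

$$
\|\mathbf e\|_\infty^2\le C(\ln n)^2\,\|A\mathbf w\|_2\big(\|A\mathbf w\|_2+\|D\mathbf w\|_2\big).
$$

**Proof** Let $\Omega$ be the set of grid frequencies other than the $\theta_j'$, and let $\mathbf e$ be the Fourier projection of $\mathbf w$ onto $\Omega\times\Omega$. The remainder has the form $\phi_y(x)+\chi_x(y)$. For each $x$, move to $\chi_x$ the element of $\mathcal V$ that interpolates $y\mapsto\phi_y(x)$ on $0\le y<d$. The new $\phi_y$ are linear combinations of the old ones, so they lie in $\mathcal V$, and they vanish for these $y$.

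By (6) and the simplicity of the zeros, $|g(\theta)|\ge c\min_j|\theta-\theta_j'|$ on $\Omega$, with distances taken on the circle. Hence $n^{-1}\sum_{\Omega}|g|^{-1}\le C\ln n$. Write $G(\theta,\theta')=|g(\theta)g(\theta')|$ and use the unitary Fourier transform. The Cauchy–Schwarz inequality gives

$$
\|\mathbf e\|_\infty^2\le\Big(\frac1n\sum_{\Omega\times\Omega}|\hat w|\Big)^2\le C(\ln n)^2\sum G|\hat w|^2.
$$

The symbol $\hat D$ vanishes only at the origin, where $G=1$. Therefore $G+|\hat D|\ge c$, and $\sum G|\hat w|^2\le C\sum G(G+|\hat D|)|\hat w|^2$. A second application of Cauchy–Schwarz finishes the proof. ∎

**Theorem 2** *Fix a kernel satisfying (A3), a rational $\tau\in[0,1)$, and any $\Gamma>1$. It is NP-hard to approximate $E^*$ within a factor $\Gamma$, even for inputs with box $[\tau P,P]$ and counts at most $2P$. The peak $P$ and the weight $\beta$ are part of the input.*

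**Proof** We encode a system from Lemma 4. The constants $c,C$ below do not depend on $\gamma$.

*Step 1: lines and ports.* We select certain *active* rows and columns, each carrying a wave from $\mathcal V$. The intended perturbation $\mathbf w$ is the sum of these waves, each extended by zero off its line.

A line of *type* $j\in\mathcal I$ has coordinate $pl+j$ with $1\le l<Z$. Different lines use different values of $l$. We require its wave $\phi$ to vanish on $\{0,\dots,d\}\setminus\mathcal I$, and we call $q_iq_j\phi(i)$ its *port* $i$, for $i\in\mathcal I$. By (7) and Lemma 5, the three ports sum to zero and are otherwise arbitrary. The largest of their moduli is comparable to the *amplitude* $\|\phi\|_\infty$.

On every active row, we require port $d$ to vanish and call port $0$ the *value* of the row. All active columns have type $0$. By periodicity, at the crossing of a row of type $j$ with a column,

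$$
q_0q_j\,w=(\text{value of the row})+(\text{port $j$ of the column}).\tag{8}
$$

Take three rows of distinct types and two new columns. Require (8) to be nonnegative at their three crossings with the first column, and nonpositive at those with the second. These requirements can be met exactly when the three values sum to zero. In that case, the ports of both columns must be the negatives of the values. We call this arrangement a *relation*. If the requirements hold up to $\delta$, both conclusions hold up to $C\delta$.

Introduce one row of value zero for each type. For each variable $\xi_i$, introduce six rows of types $0,d',d,0,d',d$. Join consecutive ones by a relation with the zero row of the remaining type. Their values must then alternate in sign, so both signs occur in each type. Let the first value represent $\kappa\xi_i$, where $\kappa>0$ is a small constant. Each equation of the system becomes one further relation, and each bound becomes a bound on a value.

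Every condition on a single line consists of one or two bounds on a sample $\phi(i)$, where $0\le i\le d$. We impose each such bound at position $pl+i$ on that line, using a new $l$ each time. All conditions now have the form $w\ge\lambda$ or $w\le\lambda$ at distinct *marked* pixels, with $|\lambda|\le C\kappa$. Let $M\ge m$ be the total number of active lines and these marks. It is polynomial in the size of the system, and we take $Z\ge CM$.

Finally, let $S_0=\{0,\dots,\ell_0-1\}$ and $S=\{-2b,\dots,\ell_0+2b-1\}$. Add the mark $w\le0$ at every pixel that has a coordinate in $S$ and lies on no active line. These two stripes will suppress all inactive lines. For large $p_0$, the coordinates of the active lines avoid $S$, and the marks outside the stripes are more than $2b$ apart.

*Step 2: the data.* Define $\mathbf v^\circ$ to be $-\lambda$ at a mark $w\ge\lambda$, to be $1-\lambda$ at a mark $w\le\lambda$, and to be $1/2$ elsewhere. The constraint $\mathbf v^\circ+\mathbf w\in[0,1]^N$ then enforces every mark. Also,

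$$
\|D\mathbf v^\circ\|_1+\|D\mathbf v^\circ\|_2^2\le Cn.\tag{9}
$$

Each row of $A$ meets at most one lower mark, and no kernel weight equals one. For small $\kappa$, we thus have $c\le A\mathbf v^\circ\le5/4$. Put

$$
\rho=\frac{M}{Z\sqrt n},\qquad P=\lceil n/\rho\rceil,\qquad[t_1,t_2]=[\tau P,P],\qquad\beta=\frac{\lceil\sqrt n\rceil}{P\rho^2}.
$$

Let $\mathbf f$ be an integer vector within one of $t_1+\Delta A\mathbf v^\circ$ in each entry. For large $Z$, its entries lie in $[0,2P]$. Write any image in the box as $\mathbf u=t_1+\Delta\mathbf v$, and set $\mathbf w=\mathbf v-\mathbf v^\circ$. Then $R(\mathbf u)=R(\mathbf v)$ and

$$
\|A\mathbf u-\mathbf f-\Delta A\mathbf w\|_2\le n\le P\rho.\tag{10}
$$

For polynomial $Z$, the instance has polynomial size and can be constructed in polynomial time.

*Step 3: the Yes case.* Let $\mathbf w$ be the sum of the waves given by the exact solution. For small $\kappa$, we have $|w|\le1/4$ and $|\lambda|\le1/4$. All marks are respected, so $\mathbf v\in[0,1]^N$.

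By (6), the blurred wave of a single line has $L_2$ norm at most $C\sqrt n/(nZ)$. Hence $\|A\mathbf w\|_2\le C\rho$, and $A\mathbf u\ge cP$ for large $Z$. By (2) and (10), $F(\mathbf u)\le CP\rho^2$, so $\beta F(\mathbf u)\le C\sqrt n$.

The amplitudes sum to at most $C\sum\omega_i\xi_i\le Cm$. With (9), this gives $\|D\mathbf v\|_1\le Cnm$. Each active row contains at least $cn$ disjoint windows of $d+1$ pixels that avoid all marks and active columns. Lemma 5, applied in these windows, gives $\|D\mathbf v\|_2^2\ge cn\sum\xi_i^2\ge cnm$. Therefore

$$
E^*\le C\sqrt{nm}.\tag{11}
$$

*Step 4: structure of low-energy images.* Suppose that $E(\mathbf u)\le\sqrt{nm/\gamma}$, which is at most $M\sqrt n$. By (2) and (10), $\|A\mathbf w\|_2\le C\rho\sqrt M$. The entries of $D\mathbf v$ have modulus at most one, so $\|D\mathbf v\|_2\le R(\mathbf v)$. With (9), we obtain $\|D\mathbf w\|_2\le CM\sqrt n$.

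Apply Lemma 6 and set $\delta=\|\mathbf e\|_\infty+\|A\mathbf w\|_2$. Since $\ln n\le C\ln Z$,

$$
\delta^2\le CM^3(\ln Z)^2/Z.
$$

A polynomial choice of $Z$ thus makes $\delta$ smaller than any prescribed constant multiple of $\min\{\delta_0,\gamma,1/M\}$.

On $S\times S$ we have $w\le0$. Each pixel of $S_0\times S_0$ carries the largest kernel weight in some row of $A$ supported in $S\times S$. Hence $|w|\le C\delta$ on $S_0\times S_0$. We now apply Lemma 5 three times.

1. Since $\phi_y=0$ for $0\le y<d$, we get $\|\chi_x\|_\infty\le C\delta$ for $x\in S_0$.
2. It follows that $\|\phi_y\|_\infty\le C\delta$ for $y\in S_0$.
3. For any inactive column $x$, the stripe marks now give $\chi_x\le C\delta$ on $S_0$, so $\|\chi_x\|_\infty\le C\delta$. The same argument applies to inactive rows.

Consequently, the sum $\mathbf w^*$ of the waves on active lines satisfies $\|\mathbf w-\mathbf w^*\|_\infty\le C\delta$. These waves obey every condition of Step 1 up to $C\delta$, and so they define a $\delta_0$-solution $\xi$.

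*Step 5: the No case.* Let $\mathbf u$ be as in Step 4. By Lemma 4 and Step 1, the amplitudes of the active rows sum to at least $cm$. The squared amplitudes of all active lines sum to at most $C\gamma m+CM\delta^2\le C\gamma m$.

On the windows used in Step 3, $v=\frac12+\phi_y+O(\delta)$. Lemma 5 yields

$$
\|D\mathbf v\|_1\ge cnm-CnM\delta\ge cnm.
$$

At most $CnM$ edges touch an active line or a mark. Their contribution to $\|D\mathbf v\|_2^2$ is at most

$$
C\big(\|D\mathbf v^\circ\|_2^2+\|\mathbf w^*\|_2^2+nM\delta^2\big)\le C\gamma nm.
$$

Across every other edge, the difference is at most $C\delta$. Thus

$$
\frac1{R(\mathbf v)^2}\le\frac{C\gamma nm+C\delta\|D\mathbf v\|_1}{\|D\mathbf v\|_1^2}\le\frac{C\gamma}{nm}.
$$

Images not covered by Step 4 have energy above $\sqrt{nm/\gamma}$. Hence $E^*\ge c\sqrt{nm/\gamma}$. For a sufficiently small fixed $\gamma$, this exceeds the bound (11) by more than a factor $\Gamma^2$, which proves the theorem. ∎

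### 4.3 Denoising

Finally, we show that an approximation is needed even for $A=I$. We reduce from computing the independence number $\alpha(G)$ of a finite induced subgraph $G$ of the triangular lattice.

This problem is NP-hard by a standard subdivision argument. Independent set is NP-hard on planar graphs of maximum degree three [22], and such graphs have efficiently computable rectilinear drawings of polynomial size [23]. View the triangular lattice as $\mathbb Z^2$ with the additional direction $(1,1)$. Magnify the drawing by a constant, reroute the paths near each vertex to leave along $(1,0),(0,1),(-1,-1)$, and shortcut chords within paths. This gives an induced subdivision. Replacing one point of a straight stretch by a two-point detour changes the parity of a path. Each edge can therefore be given an even number $2j$ of inner points, which raises the independence number by exactly $j$.

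Call the squares $\{6i,6i+1\}\times\{6j,6j+1\}$ *nodes*, and call the rectangles of eight pixels between consecutive nodes *links*. For $i+j$ even, the nodes $(i,j)$ and $(i+1,j)$ and their link form an $8\times2$ *bar*. Every other link is a *bridge*, which we split into two $2\times2$ *blocks*. The bars, joined by bridges, form a triangular lattice.

Let $U$ consist of the bars of the vertices of $G$ and all six bridges at each of them. Its bars and blocks are called *pieces*. For $\eta>0$, let $\mathbf v^\circ$ equal $10\eta$ and $20\eta$ on the two blocks of each bridge in $U$, and zero elsewhere.

Orient each edge leaving a piece from the larger value of $\mathbf v^\circ$ to the smaller. Edges between a bar and the complement of $U$ are oriented away from the bar. Let $\mathcal L(\mathbf v)$ be the sum of $v_{\rm tail}-v_{\rm head}$ over these oriented edges. For $\mathbf v\in[0,1]^U$, extended by zero, define

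$$
\Phi(\mathbf v)=\tfrac43\|\mathbf v\|_2^2-\tfrac12\|D\mathbf v\|_2^2,\qquad J(\mathbf v)=\|D\mathbf v\|_1-\mathcal L(\mathbf v)+\Phi(\mathbf v-\mathbf v^\circ)-\tfrac{11}{84}\eta\sum_{x\text{ in bars}}v_x.
$$

**Lemma 7** *If $\eta\le c/|U|$ for a sufficiently small absolute constant $c$, then $\min J=-\frac{22}{21}\eta^2\alpha(G)$.*

**Proof** Let $V$ be the sum of absolute differences over the edges inside pieces. Then $\|D\mathbf v\|_1-\mathcal L(\mathbf v)\ge V$.

Each pixel has at most two edges leaving its piece. On those edges we use $(v_x-v_y)^2\le v_x^2+v_y^2$, and inside pieces we use $(v_x-v_y)^2\le|v_x-v_y|$. This gives $V+\Phi(\mathbf v)\ge\frac13\|\mathbf v\|_2^2$. Expanding $\Phi(\mathbf v-\mathbf v^\circ)$, we see that $J(\mathbf v)\le0$ implies $\|\mathbf v\|_2\le C\eta\sqrt{|U|}$.

Replace such a $\mathbf v$ by its mean on each piece. This moves it by at most $CV$ in the $L_1$ norm, and changes the last two terms of $J$ by at most $C\eta\sqrt{|U|}\,V\le V$. For the lower bound, it therefore suffices to estimate those two terms on images that are constant on pieces.

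Let $X_o\ge0$ be the value of $\mathbf v-\mathbf v^\circ$ on the bar $o$, and take it to be zero for absent bars. In $\Phi$, a bar contributes $\frac{34}3X_o^2$. A bridge between $o$ and $o'$, on whose blocks $\mathbf v-\mathbf v^\circ$ equals $Y$ and $Y'$, contributes

$$
\tfrac43(Y^2+Y'^2)+2YY'+2X_oY+2X_{o'}Y'\ \ge\ -\tfrac{12}7(X_o^2+X_{o'}^2)+\tfrac{18}7X_oX_{o'}.\tag{12}
$$

Now $\frac{34}3-6\cdot\frac{12}7=\frac{22}{21}$ and $\frac{18}7\ge2\cdot\frac{22}{21}$. The two terms are thus at least

$$
\tfrac{22}{21}\Big(\sum_oX_o^2+2\sum_{oo'\in G}X_oX_{o'}-2\eta\sum_oX_o\Big).
$$

By the Motzkin–Straus theorem [24], the quadratic part in parentheses is at least $(\sum_oX_o)^2/\alpha(G)$. Minimizing over $\sum_oX_o$ gives the lower bound.

For equality, take $X_o=\eta$ on a maximum independent set and zero elsewhere, and choose $Y,Y'$ to attain (12). Then $|Y|,|Y'|\le2\eta$. All orientations are respected, so $\|D\mathbf v\|_1=\mathcal L(\mathbf v)$. ∎

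**Theorem 3** *For $A=I$, problem (1) is strongly NP-hard. Unless P = NP, no algorithm achieves a factor $1+\varepsilon$ in time polynomial in both $s$ and $1/\varepsilon$.*

**Proof** Take $1/\eta$ to be a large fixed integer multiple of $|U|$. Completing the square gives

$$
J(\mathbf v)=\|D\mathbf v\|_1-\tfrac12\|D\mathbf v\|_2^2+\tfrac43\sum_{x\in U}(v_x-y_x)^2+\text{const}.
$$

The $y_x$ are bounded rationals with a common denominator $\Delta=O(|U|)$.

Place $U$ in a periodic grid together with $W^2$ *anchor* pixels, adjacent neither to each other nor to $U$. For a large integer $t_1$, let $t_2=t_1+\Delta$ and $\beta=4t_1/(3W\Delta^2)$. Set $f_x=t_1+\Delta y_x$ on $U$, $f_x=2t_2$ at the anchors, and $f_x=0$ elsewhere. As before, write $\mathbf u=t_1+\Delta\mathbf v$.

Let $\mathbf v^*$ agree with $\mathbf v$ on $U$, equal one at the anchors, and vanish elsewhere. Put $\zeta=\|\mathbf v-\mathbf v^*\|_1$. Passing to $\mathbf v^*$ lowers $\beta F$ by at least $\beta\Delta\zeta$. Both gradient norms change by at most $4\zeta$, and $\|D\mathbf v^*\|_2\ge2$. Hence $R$ rises by at most $2(1+\sqrt{2N})\zeta$. For polynomially large $t_1$, we may therefore assume $\mathbf v=\mathbf v^*$.

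Let $T_U,Q_U\le4|U|$ be the sums of absolute and squared differences over the edges meeting $U$. Taylor expansion gives

$$
R=\frac{4W^2+T_U}{\sqrt{4W^2+Q_U}}=2W+\frac{T_U-Q_U/2}{2W}+O\Big(\frac{|U|^2}{W^3}\Big),
$$

and $\psi_x(u_x)=\frac{\Delta^2}{2t_1}\big((v_x-y_x)^2+O(\Delta/t_1)\big)$ on $U$. Uniformly in $\mathbf v$, we obtain

$$
2WE(\mathbf u)=E_0+J(\mathbf v|_U)+O\big(|U|^2/W^2+|U|\Delta/t_1\big),
$$

where $E_0$ is an explicit constant. Choose $W$, then $n$, then $t_1$ polynomially large, so that the error is below $\eta^2/10$. By Lemma 7, knowing $E^*$ within $\eta^2/(20W)$ determines $\alpha(G)$. Since $E^*$ is polynomially bounded, an inverse-polynomial relative error suffices. ∎

**Remark:** Theorems 2 and 3 are worst-case statements. Their data are designed, and their peaks grow with the image size, so they do not conflict with the good behavior of ADMM on the images of [6]. Algorithm 1 is likewise a theoretical tool, since its exponent depends on the conditioning of the blur.

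## 5 Application to Standard Kernels

**Corollary 1** *Assume P ≠ NP, and fix $b\ge1$ and $r\ge4$. Among symmetric nonnegative vectors $h$ of sum one on $[-b,b]$, there is a proper algebraic subset outside which the following holds for every polynomial-time computable kernel $h\otimes h$. On inputs satisfying (A2), problem (1) has a PTAS if $g$ has no zeros. Otherwise it has no polynomial-time constant-factor approximation.*

**Proof** Write $g(\theta)=G(\cos\theta)$ for a polynomial $G$. Exclude the vectors for which $h_b=0$, or $G$ has a multiple root, or $g(\pi/d)=0$ for some $1\le d\le2b$. Each is a nontrivial polynomial condition.

For any other $h$, the zeros of $g$ avoid $0$ and $\pi$ and are simple. They cannot correspond to the roots of $z^d+1$, since $g(\pi/d)\ne0$. Hence either (A1) or (A3) holds. Apply Theorem 1, or Theorem 2 with $\tau=1/2$. ∎

**Moving averages.** For the $k\times k$ average with $k\ge3$, the zeros correspond to the roots of $1+z+\dots+z^{k-1}$. Assumption (A3) holds, so even the $3\times3$ average is hard.

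**The Gaussian kernel.** The deblurring experiments of [6] use the $9\times9$ Gaussian with standard deviation $\sqrt3$. Thus $h_j\propto e^{-j^2/6}$ for $|j|\le4$. Up to a positive factor, and with coefficients rounded,

$$
G(t)=1.11174t^4+1.78504t^3+0.94193t^2+0.35418t+0.11213.
$$

Its signs at $-0.95,-0.94,-0.59,-0.58$ are $+,-,-,+$. Each of these values has modulus above $5\cdot10^{-4}$, which exceeds the rounding error. This locates two real roots. By Vieta's formulas, the other two have sum in $(-0.09,-0.06)$ and product above $0.17$, so they are not real.

Therefore $g$ has exactly four zeros, all simple and all with negative cosine. They do not correspond to the roots of $z^4+1$, so (A3) holds. Theorem 2 with $\tau=0$ applies to this kernel and to boxes $[0,P]$, as used in [6].

The untruncated sampled Gaussian has a strictly positive transfer function, by Poisson summation. The same Gaussian on a sufficiently wide window therefore satisfies (A1), and Theorem 1 applies to it under (A2).

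## 6 Conclusion

We determined the approximability of $L_1/L_2$ Poissonian deblurring for generic symmetric separable kernels and inputs of bounded dynamic range. Without zeros of the transfer function there is a PTAS, and with zeros every constant factor is NP-hard. The hardness needs only a fixed kernel, because the counts and the box constraint carry the whole instance. Denoising has a PTAS but is strongly NP-hard. The exceptional kernels, nonseparable kernels with zeros, and the Fourier masks of super-resolution and MRI remain open, as does hardness at a fixed peak.
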